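\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Hm}{\mathsf{H}}

\begin{document}

\title{A Short Proof of the Antenna Bound for\\ Blind Over-the-Air Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many receive antennas an edge server needs to estimate a sum of
transmitted symbols over independent, identically distributed Rayleigh fading,
when it combines with the exact sum of the channels. Razavikia, da Silva
J\'unior, and Fischione stated tail and mean bounds for this estimator, using
separate concentration arguments for signal, interference, and noise. We give a
shorter proof that conditions once on the sum channel. It needs only the tail of
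a Rayleigh variable and the moment generating function of an exponential
variable. The resulting tail bound holds for every number of antennas and every
accuracy, and has the optimal exponent. The original theorem is not true for all
parameters, since its bounds vanish with the noise while the fading error does
not. We prove it, with its printed constants, under an explicit condition on the
symbols, the noise level, and the accuracy. We also show that this condition is
necessary for the theorem to hold for all antenna counts and confidence levels.
\end{abstract}

\section{Introduction}

In federated edge learning, a server needs the sum of the updates held by many
devices. Over-the-air computation obtains this sum from the superposition of
simultaneous transmissions. If the devices do not know their channels, each
symbol arrives with a random gain, and the correction is left to the server.

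A server with many antennas can make this correction blindly: it correlates the
received vector with the sum of the channel vectors, and the fading averages out
across the array. The design question is how many antennas give accuracy
$\epsilon$ with probability at least $1-\delta$.

\subsection{Literature Review}

The sum-channel combiner is studied by Amiri \emph{et al.}~\cite{amiri}, by Tegin
and Duman~\cite{tegin}, and by Wei \emph{et al.}~\cite{wei}, who compute the
variances of its signal and interference terms. A tutorial account is given
in~\cite{tutorial}.

The closest work is that of Razavikia, da Silva J\'unior, and
Fischione~\cite{source}. Their main theorem \cite[Theorem~1]{source} gives a
sufficient number of antennas and a bound on the mean error. Its proof splits the
error into three terms and devotes a lemma to each. It uses the Bernstein and
Laurent--Massart inequalities, union bounds over the devices, an allocation of
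$\epsilon$ and $\delta$ among the terms, and a further cited inequality for the
mean.

The estimator is also a sample cross-covariance of two Gaussian variables. A tail
bound of the right order, with unspecified constants, therefore follows from
Bernstein's inequality applied across antennas, or from the much more general
theorem of Chen and Sanz-Alonso~\cite{chen}, which is proved by polarization and
a chaining bound. The distribution theory is classical. Turin~\cite{turin} found
the characteristic function of Hermitian forms in complex Gaussian variables, and
Gaunt~\cite{gaunt} reviews the gamma--normal representation of averaged products
of real Gaussian variables.

\subsection{Our Contribution}

We do not separate the devices. Given the sum channel, the entire error is one
complex Gaussian variable, whose modulus is controlled by an exact Rayleigh tail.
Under the model of Section~\ref{sec:model}, this gives the following results.

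\begin{itemize}
\item \textbf{A short proof}: Appendices~\ref{ap:law} and~\ref{ap:tail} prove an
explicit antenna bound for all $\epsilon>0$ and $\delta\in(0,1)$. They invoke no
concentration inequality and no union bound over devices.

\item \textbf{The original theorem}: A few more lines give both inequalities of
\cite[Theorem~1]{source}, with their printed constants, under
condition~\eqref{eq:cond}. For any bounded range of $\epsilon$, we give an
explicit admissible value of the positive constant $\gamma_n$ in that theorem.

\item \textbf{Nothing is lost}: The original theorem, read as a guarantee for all
antenna counts and confidence levels, is false whenever \eqref{eq:cond} fails. We
thus prove it in every case in which it is true.
\end{itemize}

The representation in Proposition~\ref{pr:law} is the standard Gaussian
regression argument; see \cite{gaunt} and \cite[Section~4]{chen}. The mean
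squared error it gives agrees with the variances in~\cite{wei}. The series
estimate that ends Appendix~\ref{ap:tail} is the usual sub-gamma
calculation~\cite[Section~2.4]{blm}. What we add is the use of the Rayleigh tail
to bound the complex modulus with no loss in the exponent, and the exact range of
validity of \cite[Theorem~1]{source}.

\subsection{Organization of the Paper}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:theory} states the
results. Section~\ref{sec:example} evaluates the bounds in an example, and
Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\subsection{Notations}

Vectors are bold, $\bm{x}^{\Hm}$ is the conjugate transpose of $\bm{x}$, and
$\|\bm{x}\|$ is its Euclidean norm. We write $\zeta\sim\CN(0,\sigma^2)$ for a
circularly symmetric complex Gaussian variable with
$\E[|\zeta|^2]=\sigma^2$.\footnote{This normalization makes
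$\|\bm{h}_k\|^2/N_r\to\sigma_h^2$, as the analysis in \cite{source} requires,
although the notation section there assigns variance $\sigma^2$ to each real
component.} Then $|\zeta|^2/\sigma^2$ is exponential with mean one.

\section{System Model}\label{sec:model}

We use the uplink model of~\cite{source}. The results concern a single
subchannel, so we omit its index $n$. There are $K\geq1$ devices, which send
fixed symbols $s_1,\ldots,s_K\in\mathbb{C}$. A server with $N_r$ antennas receives
\begin{align}
 \bm{y}=\sum\nolimits_{k=1}^K s_k\bm{h}_k+\bm{z},
\end{align}
where $\bm{h}_k\sim\CN(\bm{0},\sigma_h^2\bm{I}_{N_r})$ and
$\bm{z}\sim\CN(\bm{0},\sigma_z^2\bm{I}_{N_r})$ are mutually independent, and
$\sigma_h,\sigma_z>0$. The server knows $\bm{h}:=\sum_k\bm{h}_k$ and estimates
$s:=\sum_k s_k$ by
\begin{align}\label{eq:est}
 \hat{s}:=\frac{\bm{h}^{\Hm}\bm{y}}{N_r\sigma_h^2}.
\end{align}
Put $\rho:=\sigma_z/\sigma_h$. The scale of the error will be $v>0$, where
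\begin{align}
 v^2:=K\Big(\sum\nolimits_{k=1}^K|s_k|^2+\rho^2\Big).
\end{align}
By the Cauchy--Schwarz inequality, $\Gamma:=\sum_k|s_k|$ satisfies
\begin{align}\label{eq:vrange}
 |s|^2\leq\Gamma^2<v^2\leq K(\Gamma^2+\rho^2).
\end{align}

\section{Theoretical Analysis}\label{sec:theory}

We first identify the law of the error. We then bound its tail and deduce the
theorem of~\cite{source}.

\subsection{MSE Analysis}

\begin{prop}\label{pr:law}
The estimation error can be written as
\begin{align}\label{eq:law}
 \hat{s}-s=s(G-1)+\zeta,
\end{align}
where $G$ is the average of $N_r$ independent exponential variables of mean one
and, conditionally on $G$,
\begin{align}\label{eq:zeta}
 \zeta\sim\CN\big(0,(v^2-|s|^2)G/N_r\big).
\end{align}
In particular, the mean squared error (MSE) is
\begin{align}\label{eq:mse}
 \E[|\hat{s}-s|^2]=v^2/N_r.
\end{align}
\end{prop}
\begin{proof}
See Appendix~\ref{ap:law}.
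\end{proof}

The number of devices affects \eqref{eq:law} only through $s$ and $v$. This is
why no union bound over devices is needed.

\subsection{Number of Antennas}

Let $a:=(v+|s|)/2$ and $b:=(v-|s|)/2$, so that $a\geq b>0$. For
$|\lambda|<1/a$ and $\epsilon>0$, define
\begin{align}
 \Lambda(\lambda)&:=-|s|\lambda-\ln\big((1-a\lambda)(1+b\lambda)\big)\nonumber\\
 &\phantom{:}=\sum_{j\geq2}\frac{a^j+(-b)^j}{j}\lambda^j,\label{eq:Lambda}\\
 I(\epsilon)&:=\sup_{0\leq\lambda<1/a}\{\lambda\epsilon-\Lambda(\lambda)\}.
\end{align}
The series has no linear term because $a-b=|s|$, and all its coefficients are
nonnegative.

\begin{theorem}\label{th:tail}
For every $N_r\geq1$ and $\epsilon>0$,
\begin{align}
 \Prob(|\hat{s}-s|>\epsilon)&\leq2\exp(-N_rI(\epsilon))\label{eq:tail}\\
 &\leq2\exp\Big(-\frac{N_r\epsilon^2}{2v(v+\epsilon)}\Big).\label{eq:tail2}
\end{align}
Hence, for $\delta\in(0,1)$, we have $|\hat{s}-s|\leq\epsilon$ with probability at
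least $1-\delta$ whenever
\begin{align}\label{eq:antennas}
 N_r\geq\frac{2v(v+\epsilon)}{\epsilon^2}\ln\Big(\frac{2}{\delta}\Big).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:tail}.
\end{proof}

We now turn to the form of the bound in~\cite{source}. For $A,\epsilon>0$, let
$\mathsf{S}(A,\epsilon)$ denote the following two assertions together. First, for
every $\delta\in(0,1)$ and every $N_r$,
\begin{align}\label{eq:S1}
 N_r\geq\frac{8A^2}{\epsilon^2}\ln\Big(\frac{6K}{\delta}\Big)
 \ \Longrightarrow\ \Prob(|\hat{s}-s|>\epsilon)\leq\delta.
\end{align}
Second, for every $N_r$,
\begin{align}\label{eq:S2}
 \E[|\hat{s}-s|]\leq\frac{4A}{\sqrt{N_r}}\big(\sqrt{\pi}+\ln(6K)\big).
\end{align}
The conclusion of \cite[Theorem~1]{source} is $\mathsf{S}(A_\gamma,\epsilon)$,
where
\begin{align}\label{eq:Agamma}
 A_\gamma:=\frac{K\gamma}{c}=\frac{K\gamma^2\rho}{\gamma+\rho},\qquad
 c:=\frac{1}{\gamma}+\frac{\sigma_h}{\sigma_z}.
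\end{align}
The statement there asks only that $\gamma$ (written $\gamma_n$) be a positive
constant, while its proof takes $\gamma=\Gamma$. The next theorem covers both
readings.

\begin{theorem}\label{th:source}
Let $A,\epsilon>0$. Then $\mathsf{S}(A,\epsilon)$ holds if
\begin{align}\label{eq:cond}
 8A^2I(\epsilon)\geq\epsilon^2,
\end{align}
and \eqref{eq:cond} holds if $v(v+\epsilon)\leq4A^2$. In particular,
$\mathsf{S}(A,\epsilon)$ holds in each of the following cases.
\begin{enumerate}
\item $A=A_\gamma$ and $\epsilon\leq\epsilon_0$, where $\epsilon_0>0$ is
arbitrary, $\gamma=\max\{\sqrt{B},B/\rho\}$, and $B=\sqrt{v(v+\epsilon_0)}/K$.
\item $A=A_\Gamma$, $2/\sqrt{K}\leq\rho\leq\Gamma$, and
$\epsilon\leq\sqrt{2K}\,\Gamma$.
\item $A=K(\Gamma+\rho)$ and $\epsilon\leq3A$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:source}.
\end{proof}

Case 1 gives the printed statement with a constant $\gamma$ that depends on
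neither $N_r$ nor $\delta$. Case 2 gives it with the constant used in the original
proof. Case 3 is explained in Remark~\ref{rem:repair}.

\subsection{Range of Validity}

Condition \eqref{eq:cond} does not appear in~\cite{source}, but it cannot be
dropped or weakened. The following converse is not used in the proofs of
Theorems~\ref{th:tail} and~\ref{th:source}.

\begin{prop}\label{pr:converse}
For every $\epsilon>0$,
\begin{align}\label{eq:rate}
 \lim_{N_r\to\infty}\frac{1}{N_r}\ln\Prob(|\hat{s}-s|>\epsilon)=-I(\epsilon).
\end{align}
Moreover, $\mathsf{S}(A,\epsilon)$ holds if and only if \eqref{eq:cond} holds, and
\eqref{eq:cond} forces
\begin{align}\label{eq:necessary}
 v^2\leq8A^2\quad\text{and}\quad v\epsilon\leq16A^2.
\end{align}
\end{prop}
\begin{proof}
See Appendix~\ref{ap:converse}.
\end{proof}

Thus the simple test in Theorem~\ref{th:source} is tight up to a constant:
$\mathsf{S}(A,\epsilon)$ is true if $v(v+\epsilon)\leq4A^2$ and false if
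$v(v+\epsilon)>24A^2$.

\begin{remark}\label{rem:false}
Without a restriction, \cite[Theorem~1]{source} fails in two ways. First, by
\eqref{eq:necessary}, no fixed $\gamma$ works for all $\epsilon$. Second, take
$\gamma=\Gamma>0$ and $\rho\leq1/(\sqrt{8}K)$. Then
$\sqrt{8}A_\Gamma<\sqrt{8}K\Gamma\rho\leq\Gamma<v$, so the statement fails for
every $\epsilon$. The failure at low noise can also be seen directly. By
\eqref{eq:law} and Jensen's inequality,
$\E[|\hat{s}-s|]\geq|s|\,\E[|G-1|]$. For $s\neq0$, this lower bound is positive
and independent of $\sigma_z$, whereas the right side of \eqref{eq:S2} with
$A=A_\Gamma$ tends to zero as $\sigma_z\to0$.
\end{remark}

\begin{remark}\label{rem:repair}
These failures can be traced to two steps in~\cite{source}. Only the quadratic
branch of Bernstein's inequality is kept, which loses the restriction on
$\epsilon$. Also, the last substitution in \cite[Appendix~C]{source} should place
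$c^2$ in the numerator. It then produces the threshold
$8K^2(\Gamma+\rho)^2\epsilon^{-2}\ln(6K/\delta)$, which is Case 3 of
Theorem~\ref{th:source}. For $\epsilon\leq\Gamma+\rho$, \eqref{eq:vrange} gives
$2v(v+\epsilon)\leq4K(\Gamma+\rho)^2$. In that range, \eqref{eq:antennas} improves
the repaired threshold by a factor of at least $2K$.
\end{remark}

\section{Numerical Example}\label{sec:example}

Take $K=200$ and $\sigma_h=\sigma_z=1$, as in the first experiment
of~\cite{source}, and let every symbol equal $1/2$. Then $s=\Gamma=100$ and
$v^2=10200$. For $\epsilon=20$ and $\delta=0.01$, Case 2 of
Theorem~\ref{th:source} applies, so the original bound is valid. It asks for about
$9.2\times10^{7}$ antennas. By \eqref{eq:antennas}, $324$ antennas suffice.

\section{Conclusion}\label{sec:conclusion}

Under independent, identically distributed Rayleigh fading and exact knowledge of
the sum channel, one conditioning step reduces the blind aggregation error to a
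gamma variable and a complex Gaussian variable. This gives the MSE and a tail
bound with the optimal exponent. The antenna theorem of~\cite{source} follows
under condition \eqref{eq:cond}, which is exactly its range of validity.

\appendix

\subsection{Proof of Proposition~\ref{pr:law}}\label{ap:law}

Remove from $\bm{y}$ its regression on the sum channel:
\begin{align*}
 \bm{w}:=\bm{y}-\frac{s}{K}\bm{h}
 =\sum\nolimits_{k=1}^K\Big(s_k-\frac{s}{K}\Big)\bm{h}_k+\bm{z}.
\end{align*}
The coefficients $s_k-s/K$ sum to zero, so $\E[\bm{w}\bm{h}^{\Hm}]=\bm{0}$. Since
$\bm{w}$ and $\bm{h}$ are jointly circularly symmetric Gaussian, they are
independent. Also $\bm{w}\sim\CN(\bm{0},\sigma_w^2\bm{I}_{N_r})$, with
\begin{align*}
 \frac{K\sigma_w^2}{\sigma_h^2}
 =K\sum\nolimits_{k=1}^K\Big|s_k-\frac{s}{K}\Big|^2+K\rho^2=v^2-|s|^2.
\end{align*}
Substituting $\bm{y}=(s/K)\bm{h}+\bm{w}$ into \eqref{eq:est} gives
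$\hat{s}=sG+\zeta$, where
\begin{align*}
 G:=\frac{\|\bm{h}\|^2}{N_rK\sigma_h^2},\qquad
 \zeta:=\frac{\bm{h}^{\Hm}\bm{w}}{N_r\sigma_h^2}.
\end{align*}
The entries of $\bm{h}$ are independent $\CN(0,K\sigma_h^2)$ variables, so $G$ has
the stated law. Given $\bm{h}$, the variable $\zeta$ is circularly symmetric
Gaussian with variance
$\|\bm{h}\|^2\sigma_w^2/(N_r\sigma_h^2)^2=(v^2-|s|^2)G/N_r$. This proves
\eqref{eq:zeta}. Finally, $G$ has mean $1$ and variance $1/N_r$, and
$\E[\zeta\mid G]=0$. The MSE is therefore $|s|^2/N_r+(v^2-|s|^2)/N_r$.

\subsection{Proof of Theorem~\ref{th:tail}}\label{ap:tail}

If $\xi\sim\CN(0,\sigma^2)$, $\mu\geq0$, and $r\in\mathbb{R}$, then
\begin{align}\label{eq:rayleigh}
 \Prob(|\xi|>r)\leq\exp(\mu^2\sigma^2/4-\mu r).
\end{align}
Indeed, for $r<0$ the right side is at least one. For $r\geq0$ the left side
equals $\exp(-r^2/\sigma^2)$, and $(r/\sigma-\mu\sigma/2)^2\geq0$.

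Fix $0\leq\lambda<1/a$. By \eqref{eq:law}, $|\hat{s}-s|>\epsilon$ implies
$|\zeta|>\epsilon-|s||G-1|$. Given $G$, the variance of $\zeta$ is $4abG/N_r$, so
\eqref{eq:rayleigh} with $\mu=N_r\lambda$ yields
\begin{align*}
 &\Prob(|\hat{s}-s|>\epsilon\mid G)\\
 &\quad\leq\exp\big(N_r[ab\lambda^2G+\lambda|s||G-1|-\lambda\epsilon]\big)\\
 &\quad\leq\sum\nolimits_{\pm}
 \exp\big(N_r[ab\lambda^2G\pm\lambda|s|(G-1)-\lambda\epsilon]\big).
\end{align*}
We now average over $G$, using $\E[\exp(N_rtG)]=(1-t)^{-N_r}$ for $t<1$. Since
$1\mp|s|\lambda-ab\lambda^2=(1\mp a\lambda)(1\pm b\lambda)>0$, we obtain
\begin{align*}
 \Prob(|\hat{s}-s|>\epsilon)
 \leq\sum\nolimits_{\pm}\exp\big(N_r[\Lambda(\pm\lambda)-\lambda\epsilon]\big).
\end{align*}
The coefficients in \eqref{eq:Lambda} are nonnegative, so
$\Lambda(-\lambda)\leq\Lambda(\lambda)$. Optimizing over $\lambda$ proves
\eqref{eq:tail}.

Next, $a^j+(-b)^j\leq(a+b)^j=v^j$ gives
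$\Lambda(\lambda)\leq v^2\lambda^2/(2(1-v\lambda))$ for $0\leq\lambda<1/v$. At
$\lambda=\epsilon/(v(v+\epsilon))$, this upper bound equals $\lambda\epsilon/2$.
Hence
\begin{align}\label{eq:Ilower}
 I(\epsilon)\geq\frac{\epsilon^2}{2v(v+\epsilon)},
\end{align}
which proves \eqref{eq:tail2} and \eqref{eq:antennas}.

\subsection{Proof of Theorem~\ref{th:source}}\label{ap:source}

Assume \eqref{eq:cond}. The hypothesis of \eqref{eq:S1} gives
$N_rI(\epsilon)\geq\ln(6K/\delta)$, so the probability in \eqref{eq:tail} is at
most $\delta/(3K)$. This proves \eqref{eq:S1}.

The first term of the series \eqref{eq:Lambda} gives
$\Lambda(\lambda)\geq(a^2+b^2)\lambda^2/2\geq v^2\lambda^2/4$ for
$0\leq\lambda<1/a$. Therefore
\begin{align}\label{eq:Iupper}
 I(\epsilon)\leq\epsilon^2/v^2,
\end{align}
and \eqref{eq:cond} implies $v\leq\sqrt{8}A$. By \eqref{eq:mse},
$\E[|\hat{s}-s|]\leq v/\sqrt{N_r}\leq\sqrt{8}A/\sqrt{N_r}$, which proves
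\eqref{eq:S2}.

By \eqref{eq:Ilower}, $v(v+\epsilon)\leq4A^2$ implies \eqref{eq:cond}. To check
this inequality in the three cases, we use \eqref{eq:vrange} and the bound
$2A_\gamma\geq K\min\{\gamma^2,\gamma\rho\}$ from \eqref{eq:Agamma}. In Case 1,
$4A^2\geq K^2B^2=v(v+\epsilon_0)$. In Case 2, $v\leq\sqrt{2K}\,\Gamma$, so
$v(v+\epsilon)\leq4K\Gamma^2\leq K^2\Gamma^2\rho^2\leq4A^2$. In Case 3, $v\leq A$
and $v+\epsilon\leq4A$.

\subsection{Proof of Proposition~\ref{pr:converse}}\label{ap:converse}

We use the lower bound in Cram\'er's theorem \cite[Theorem~2.2.3]{dz}. If
$X_1,X_2,\ldots$ are independent, identically distributed real variables,
$L(\lambda):=\ln\E[\exp(\lambda X_1)]$, and
$L^*(x):=\sup_{\lambda\in\mathbb{R}}\{\lambda x-L(\lambda)\}$, then
\begin{align*}
 \liminf_{m\to\infty}\frac{1}{m}\ln
 \Prob\Big(\frac{1}{m}\sum_{\ell=1}^mX_\ell>\epsilon\Big)
 \geq-\inf_{x>\epsilon}L^*(x).
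\end{align*}

Write $s=|s|\omega$ with $|\omega|=1$. By \eqref{eq:est},
$\mathfrak{Re}(\bar{\omega}(\hat{s}-s))$ is an average of $N_r$ independent,
identically distributed variables $X_\ell$, one for each antenna. By
Proposition~\ref{pr:law} with one antenna, $X_1$ is, given $G$, normal with mean
$|s|(G-1)$ and variance $2abG$. Thus
\begin{align*}
 L(\lambda)=\ln\E\big[\exp\big(\lambda|s|(G-1)+ab\lambda^2G\big)\big],
\end{align*}
which equals $\Lambda(\lambda)$ for $0\leq\lambda<1/a$ and $+\infty$ for
$\lambda\geq1/a$. Since $\E[X_1]=0$, we have $L\geq0$, so negative $\lambda$ do
not contribute to $L^*(x)$ when $x>0$. Hence $L^*(x)=I(x)$ for $x>0$. Moreover,
$I(x)\leq I(\epsilon)+(x-\epsilon)/a$ for $x>\epsilon$, so
$\inf_{x>\epsilon}L^*(x)\leq I(\epsilon)$. As
$|\hat{s}-s|\geq\mathfrak{Re}(\bar{\omega}(\hat{s}-s))$, Cram\'er's bound and
\eqref{eq:tail} together give \eqref{eq:rate}.

Now suppose that \eqref{eq:S1} holds. For large $N_r$, we may take
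$\delta=6K\exp(-N_r\epsilon^2/(8A^2))<1$ in it. Comparison with \eqref{eq:rate}
gives \eqref{eq:cond}. The reverse implication is Theorem~\ref{th:source}.

Finally, the first inequality in \eqref{eq:necessary} follows from
\eqref{eq:Iupper}. The second follows from
$I(\epsilon)\leq\epsilon/a\leq2\epsilon/v$, which holds because
$\Lambda\geq0$ on $[0,1/a)$.

\begin{thebibliography}{10}

\bibitem{amiri}
M.~M. Amiri, T.~M. Duman, D.~G\"und\"uz, S.~R. Kulkarni, and H.~V. Poor, ``Blind
federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, 2021,
arXiv:2010.10030.

\bibitem{tegin}
B.~Tegin and T.~M. Duman, ``Blind federated learning at the wireless edge with
low-resolution ADC and DAC,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20,
no.~12, pp. 7786--7798, 2021.

\bibitem{wei}
X.~Wei, C.~Shen, J.~Yang, and H.~V. Poor, ``Random orthogonalization for
federated learning in massive MIMO systems,'' arXiv:2210.09881, 2022.

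\bibitem{tutorial}
S.~M. Azimi-Abarghouyi, C.~Fischione, and K.~Huang, ``Over-the-air federated
learning: Rethinking edge AI through signal processing,'' arXiv:2512.03719, 2025.

\bibitem{source}
S.~Razavikia, J.~M.~B. da~Silva~J\'unior, and C.~Fischione, ``Blind federated
learning via over-the-air q-QAM,'' arXiv:2311.04253, 2023.

\bibitem{chen}
J.~Chen and D.~Sanz-Alonso, ``Concentration inequalities for sample
cross-covariances,'' arXiv:2605.16733, 2026.

\bibitem{turin}
G.~L. Turin, ``The characteristic function of Hermitian quadratic forms in complex
normal variables,'' \emph{Biometrika}, vol.~47, pp. 199--201, 1960.

\bibitem{gaunt}
R.~E. Gaunt, ``The basic distributional theory for the product of zero mean
correlated normal random variables,'' arXiv:2106.02897, 2021.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A
Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

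\bibitem{dz}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications},
2nd~ed. Springer, 1998.

\end{thebibliography}

\end{document}
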